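# Manipulation of Voting in a Neutral Stochastic Environment: How Long Collectivism Protects the Society

Claude

*Autonomous unpublished manuscript*

**Abstract.** A society of $n$ participants consists of egoists and one group of size $g$ voting as a bloc. It decides by simple majority on independent standard normal vectors of capital increments. An organizer cannot alter the proposals but chooses which of them are put to the vote. We find how many proposals he needs before he can make every participant poorer. If the group follows the majority of its members, the number is of order $n$ for every $g$. If it follows its total increment and $g<n/2$, the number is of order $n/\sqrt p+1/p$, where $p$ is the probability that the egoists carry a proposal by themselves. When $n^2p\to0$, the manipulation becomes possible, with probability tending to one, exactly at the first defeat of the group. For $g\le n^{3/5}$, no bloc principle supporting a fixed positive fraction of the proposals resists longer, in order, than $n/(p\ln(1/p))$, and every fixed positive claim threshold attains this order. The orders are also found for a prescribed loss of each participant.

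## 1. INTRODUCTION

An organizer who is free to invent proposals can impoverish every member of a society through decisions that are each approved by a large majority. This example of A.V. Malishevskii [2] was the starting point of Borzenko, Lezina, Loginov, Tsodikova, and Chebotarev [1], who replaced the organizer by a stochastic environment and compared egoists with a cohesive group. Under their principle A, the group supports a proposal that benefits most of its members. Under principle B, it supports a proposal that increases its total capital. They observed that A is no remedy against manipulation, whereas B excludes Malishevskii's construction once the group embraces the whole society.

How much protection does a minority group give? Against an organizer who invents proposals it gives none, since he can arrange to outvote it. In a stochastic environment, however, the natural power of an organizer is more modest. The proposals come from outside, and he can only submit or withhold them. The protection can then be measured by the time he has to wait for the material of a ruinous agenda.

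We determine the order of this time for principles A and B, for a neutral normal environment and simple majority. Principle A leaves the order the same as in a society of egoists. Principle B begins to help when the size $g$ of the group exceeds $\sqrt n$ in order, and its protection obeys two different laws on the two sides of $g\approx2\sqrt{n\ln n}$. Beyond this size, a single lost vote already allows the organizer to make all $n$ participants poorer. We then show how far principle B can be improved. For $g\le n^{3/5}$, requiring a fixed positive standardized gain is optimal, up to a constant factor, among all bloc principles that support a fixed positive fraction of the proposals.

The power of an organizer who designs the proposals was studied in [3–5]. Later work on the model of [1] includes claim thresholds of groups [6, 7], losses caused by an unfavorable environment [8], and changes of group membership and voting rules [9]. In these papers all proposals reach the vote. Claim thresholds are thus not our idea, but their effect on manipulation appears to be new, and we know of no earlier estimates of the waiting time considered here.

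Without the voting constraint, the search for a subset of random vectors with a sum in an orthant is a binary perceptron problem. Our Lemma 1 uses correction in stages, as do Kim and Roche [10] for that problem, and pushes against the current deficit, as in Blackwell's approachability [11]. Lemma 3 uses the second-moment method familiar from random partitioning and subset sums [12–14]. Both lemmas are proved in the form we need.

## 2. MODEL OF MANIPULATION

### 2.1. Basic Model

The society consists of a group $\mathcal G$ of $g\ge1$ members and a set $\mathcal E$ of $n_e=n-g$ egoists. The proposals $d^1,d^2,\dots$ are independent standard normal vectors in $\mathbb R^n$. In the notation of [1], we take $\mu=0$, $\sigma=1$, and $\alpha=1/2$; another $\sigma$ only changes the unit of capital. As in the basic model of [1], nobody changes category or stops voting.

Egoist $i$ votes for $d$ if $d_i>0$. A *principle* is a Borel set $\Gamma\subset\mathbb R^g$: the group casts all its votes for $d$ if $d_{\mathcal G}\in\Gamma$, and against $d$ otherwise. Put
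$$V=\sum_{i\in\mathcal E}\operatorname{sgn}d_i,\qquad Y=\frac1{\sqrt g}\sum_{i\in\mathcal G}d_i ,$$
and write $V_j,Y_j$ for these values at $d^j$.

- **Principle A:** more than half of the coordinates of $d_{\mathcal G}$ are positive.
- **Principle B$_t$:** $Y>t$, where $t\ge0$ is the *claim threshold*. Principle B is B$_0$.

A proposal is *acceptable* if it would obtain more than half of the votes. This means that either $V>g$, or $d_{\mathcal G}\in\Gamma$ and $V>-g$. For $g<n/2$, put
$$p=\mathsf P\{V>g\},\qquad L=\ln(1/p).$$
Then $2^{-n}\le p\le1/2$. Hoeffding's inequality and Stirling's formula give
$$p\le\mathsf P\{V\le-g\}\le e^{-g^2/(2n)},\qquad c\,(1+g^2/n)\le L\le C\,(1+g^2/n).\tag{1}$$
Here and below, $c$ and $C$ are positive constants that may change from line to line.

### 2.2. The Organizer

The organizer sees the first $T$ proposals and submits any subset of them, each at most once. For $a\ge0$, an *$a$-agenda* is a set $S$ of acceptable proposals such that
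$$\sum_{j\in S}d_i^j<-a\quad\text{for all } i=1,\dots,n.$$
Thus a $0$-agenda makes everybody poorer, and an $a$-agenda ruins a society with initial capitals $a$. The *waiting time* $T_a$ is the least $T$ for which the first $T$ proposals contain an $a$-agenda.

We write $T_a=O_P(R)$ if for every $\varepsilon>0$ there are $C$ and $n_0$ such that $\mathsf P\{T_a>CR\}\le\varepsilon$ for all $n\ge n_0$ and all permitted $g$, $a$, and $\Gamma$. The notation $\Omega_P(R)$ refers in the same way to the event $T_a<R/C$, and $\Theta_P$ means both. The constants depend only on $\varepsilon$ and on the parameters declared fixed.

## 3. SOME EXAMPLES

If $g\sim\sqrt{2\lambda n\ln n}$ with a fixed $\lambda>0$, then $p=n^{-\lambda+o(1)}$. The theorems below give the following orders of $T_0$.

| Group size | Principle A | Principle B | Principle B$_t$, fixed $t>0$ |
|---|---|---|---|
| $g=O(\sqrt n)$ | $n$ | $n$ | $n$ |
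| $0<\lambda\le2$ | $n$ | $n^{1+\lambda/2+o(1)}$ | $n^{1+\lambda+o(1)}$ |
| $\lambda>2$ | $n$ | $n^{\lambda+o(1)}$ | $n^{1+\lambda+o(1)}$ |
| $g\ge n/2$ | $n$ | $\infty$ | $\infty$ |

The infinite entries hold because such a group is never outvoted in favor of a proposal, so every acceptable proposal increases its total capital.

An informal count explains the column for principle B. In $T$ steps the group is outvoted about $pT$ times, which gives the organizer a budget of about $pT$ in units of $Y$. To make every egoist a loser he needs about $n$ further proposals, and he takes those that the group only just supports. The $n$ smallest positive values of $Y$ add up to about $n^2/T$. They fit into the budget when $T$ is of order $n/\sqrt p$. A positive claim threshold removes these cheap proposals.

## 4. ON RANDOM VARIABLES IN THE MODEL

### 4.1. Elementary Estimates

Let $f$ and $F$ be the standard normal density and distribution function. Norms are Euclidean, $\mathbf 1$ is the vector of ones, and $x_+=\max(x,0)$, $x_-=\max(-x,0)$. These operations and inequalities between vectors are understood coordinatewise.

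For $h,u\ge0$ we have $F(-h-u)\le F(-h)e^{-u^2/2}$. Hence the probability that a fixed set of $s\ge1$ proposals takes more than $a$ from each of $k$ given participants is
$$F(-a/\sqrt s)^k\le2^{-k}e^{-ka^2/(2s)}\le2^{-k}\exp\bigl(-\lambda a\sqrt k+\lambda^2s/2\bigr)\quad\text{for every }\lambda\ge0.\tag{2}$$

Let $\xi$ be a standard normal vector and $\mathcal A$ an event of positive probability. Jensen's inequality gives $\exp(\lambda\,\mathsf E(u\cdot\xi\mid\mathcal A))\le e^{\lambda^2/2}/\mathsf P(\mathcal A)$ for every unit vector $u$. Optimizing in $\lambda$, we get
$$\|\mathsf E(\xi\mid\mathcal A)\|^2\le2\ln(1/\mathsf P(\mathcal A)).\tag{3}$$
Conditioning on $V>g$ does not affect the magnitudes $|d_i|$. Therefore the sum $x$ of $D$ independent copies of $d_{\mathcal E}$, each conditioned on $V>g$, satisfies
$$\mathsf E\|x\|^2\le2LD^2+nD.\tag{4}$$

A variable $\eta$ is *$K$-subgaussian* if $\mathsf E\exp(\eta^2/K^2)\le2$. We use the following standard facts [15, Ch. 2].

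- Such a variable has $|\mathsf E\eta|\le K$.
- Centering it, or conditioning on an event of probability at least $q$, changes $K$ by a bounded factor, which in the second case depends on $q$.
- A sum of $m$ independent such variables deviates from its mean by more than $u$ with probability at most $2\exp(-cu^2/(K^2m))$.

### 4.2. Steering into the Negative Orthant

Let $w\ge0$ be a unit vector in $\mathbb R^k$. An *$(h,K)$-move for $w$* is a random vector $\zeta$ such that $\|(\mathsf E\zeta+hw)_+\|\le h/8$ and every coordinate of $\zeta-\mathsf E\zeta$ is $K$-subgaussian. To make a move is to add a fresh independent copy of $\zeta$ to the current point.

**Lemma 1.** *For every $\varepsilon>0$ there is $C_0=C_0(\varepsilon)$ with the following property. Suppose that an $(h,K)$-move is available for every unit $w\ge0$ in $\mathbb R^k$. Let $x\in\mathbb R^k$, and let $M$ be a power of two with*
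$$M\ge C_0\Bigl(\frac{\|x_+\|}h+\frac{kK^2}{h^2}+\sqrt k\Bigr).\tag{5}$$
*Then $2M-1$ moves with adaptively chosen directions lead from $x$, with probability at least $1-\varepsilon$, to a point whose coordinates are all at most $-Mh/(8\sqrt k)$.*

*Proof.* Take $C_0\ge4$ and put
$$\theta_0=\frac{Mh}{2\sqrt k},\qquad b_s=\frac{\theta_0}{16}\,2^{-s/4},\qquad\theta_{s+1}=\theta_s-b_s,\qquad m_s=2^{-s}M.$$
All $\theta_s$ exceed $\theta_0/2$. Stage $s=0,\dots,\log_2M$ starts at a point $x_s$, where $x_0=x$, and consists of $m_s$ moves. We aim to maintain
$$\Delta_s:=\|(x_s+\theta_s\mathbf 1)_+\|\le m_sh,$$
which holds for $s=0$ by (5).

At stage $s$, write $(x_s+\theta_s\mathbf 1)_+=\Delta_sw$ with a unit $w\ge0$. Use the move $\zeta$ for a direction within $1/8$ of $w$, taken from a fixed finite net. Then $x_{s+1}=x_s+m_s\mathsf E\zeta+\nu$, where $\nu$ is the centered sum. If $\Delta_s\le m_sh$, then
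$$x_{s+1}+\theta_{s+1}\mathbf 1\le m_s(hw+\mathsf E\zeta)+(\nu-b_s\mathbf 1),$$
and so $\Delta_{s+1}\le m_sh/4+\|(\nu-b_s\mathbf 1)_+\|$.

Put $\Lambda=Mh^2/(kK^2)\ge C_0$. Integration of the subgaussian tail gives
$$\mathsf E(\nu_i-b_s)_+^2\le CK^2m_s\exp\bigl(-cb_s^2/(K^2m_s)\bigr),\qquad \frac{b_s^2}{K^2m_s}=\frac{\Lambda2^{s/2}}{1024}.$$
By Markov's inequality, $\|(\nu-b_s\mathbf 1)_+\|>m_sh/4$ has conditional probability at most $C2^s\Lambda^{-1}\exp(-c\Lambda2^{s/2})$. The sum of these bounds over $s$ is below $\varepsilon$ when $C_0$ is large.

If no stage fails, the final value of $\Delta$ is at most $h/2$. Since $\theta_0\ge2h$, every final coordinate is at most $-\theta_0/2+h/2\le-\theta_0/4$. ∎

**Lemma 2.** *There are absolute constants $K_0,h_0$ with the following property. Let $\xi$ be standard normal, $w\ge0$ a unit vector, and $h\ge h_0$. Let the event $\mathcal B$ have conditional probability at least $1/2$ given $w\cdot\xi<-h$. Then $\xi$ conditioned on $\{w\cdot\xi<-h\}\cap\mathcal B$ is an $(h,K_0)$-move for $w$.*

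*Proof.* Given $w\cdot\xi<-h$, we have $\xi+hw=\xi^\perp-\eta w$. Here $\xi^\perp$ is standard normal on $w^\perp$, $\eta\ge0$, and $\mathsf P\{\eta>u\}\le e^{-u^2/2}$. So $u\cdot(\xi+hw)$ is subgaussian with an absolute constant for every unit $u$. This remains true after conditioning on $\mathcal B$ and after centering. If $K_0$ bounds these constants, the conditional mean of $\xi+hw$ has norm at most $K_0$. Take $h_0=8K_0$. ∎

Fix an absolute constant $z\ge2h_0$ so large that $F(-h)\ge2e^{-h^2}$ for $h\ge z/2$, and $16pL\le1$ whenever $p\le e^{-z^2/2}$. We call the group

- *small* if $g\le z\sqrt n$;
- *medium* if $z\sqrt n<g\le n^{3/5}$;
- *large* if $n^{3/5}<g<n/2$.

For a medium or large group, put $h_g=g/(2\sqrt n)$. By (1), $\mathsf P\{V\le-g\}\le F(-h_g)/2$. Hence, for $h_0\le h\le h_g$ and unit $w\ge0$, the event
$$\{w\cdot d_{\mathcal E}<-h,\ V>-g\}\tag{6}$$
has probability at least $F(-h)/2$, and $d_{\mathcal E}$ conditioned on it is an $(h,K_0)$-move for $w$.

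### 4.3. Fine Adjustment

**Lemma 3.** *Let $k\le\ell$, and let $y\in\mathbb R^k$ have $\|y\|\le\ell^{3/2}$. Take at least $\ell^{3/2}\ln\ell$ independent standard normal vectors $\gamma^j\in\mathbb R^k$. With probability tending to one as $\ell\to\infty$, uniformly in $k$ and $y$, some subset $S$ satisfies $\|y+\sum_{j\in S}\gamma^j\|\le\ell^{-10}$.*

*Proof.* Reserve $m=\lceil\ell^{3/2}\rceil$ pairs $(\beta_j,\beta'_j)$ of the vectors. Choosing one vector from each pair contributes
$$\tfrac12\sum_j(\beta_j+\beta_j')+\sqrt{m/2}\,X_s,\qquad X_s=\frac1{\sqrt{2m}}\sum_js_j(\beta_j-\beta_j'),\quad s\in\{-1,1\}^m.$$
Each $X_s$ is standard normal, and the family $(X_s)$ is independent of the first sum. Add that sum to $y$. The resulting point has expected norm at most $2\ell^{3/2}$.

Now inspect the unreserved vectors in turn. While the current point $v$ has $\|v\|>\ell$, add the next vector $\gamma$ if $\gamma\cdot v<0$. Since
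$$\|v+\gamma\|\le\|v\|+\frac{\gamma\cdot v}{\|v\|}+\frac{\|\gamma\|^2}{2\|v\|},$$
the expected change of the norm at each inspection is at most $-1/\sqrt{2\pi}+1/4<-1/7$. So the expected number of inspections is at most $14\ell^{3/2}$. With probability $1-o(1)$, the supply suffices to reach a point $v$ with $\|v\|\le\ell$. This point is independent of $(X_s)$; fix it.

We need some $X_s$ to lie in the ball $Q$ with center $-v\sqrt{2/m}$ and radius $\ell^{-10}\sqrt{2/m}$. All points of $Q$ have squared norm at most $3\sqrt\ell$, and $Q$ contains a cube of side $\ell^{-12}$. Thus
$$P:=\mathsf P\{X_s\in Q\}\ge e^{-C\ell\ln\ell}.$$
The vectors $X_s$ and $X_{s'}$ have coordinatewise correlation $\rho=s\cdot s'/m$. For $|\rho|\le1/2$, the ratio of their joint density at $(u,u')\in Q^2$ to the product of the marginal densities is
$$(1-\rho^2)^{-k/2}\exp\frac{2\rho\,u\cdot u'-\rho^2(\|u\|^2+\|u'\|^2)}{2(1-\rho^2)}\le\exp\bigl(\ell\rho^2+4\sqrt\ell\,|\rho|\bigr).$$
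For $|\rho|>1/2$, we bound the joint probability by $P$.

Let $Z$ count the $s$ with $X_s\in Q$, and let $W$ be the sum of $m$ independent uniform signs divided by $\sqrt m$. Then
$$\frac{\mathsf EZ^2}{(\mathsf EZ)^2}\le\mathsf E\exp\bigl(\ell^{-1/2}W^2+4\ell^{-1/4}|W|\bigr)+\frac{2e^{-m/8}}P=1+o(1),$$
because $W$ is subgaussian with an absolute constant. Hence $\mathsf P\{Z>0\}\ge(\mathsf EZ)^2/\mathsf EZ^2\to1$. ∎

## 5. CASE OF PRINCIPLE A

**Theorem 1.** *For all $a\ge0$, we have $T_a=\Theta_P(n+a\sqrt n)$ in each of the following cases:*

*(i) the group follows principle A and $1\le g\le n$;*

*(ii) the principle is arbitrary and $g\le z'\sqrt n$ with a fixed $z'$.*

The case $g=1$ of (i) is the society of egoists. The upper bounds follow from a statement about decisions that depend only on who gains and who loses.

**Lemma 4.** *Fix $q>0$. Let a set $\mathcal A$ of acceptable proposals be determined by the signs of the coordinates, and let $\mathsf P\{d\in\mathcal A,\ d_i<0\}\ge q$ for every $i$. Then $T_a=O_P(n+a\sqrt n)$.*

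*Proof.* We first show that, for some $h=h(q)>0$,
$$\mathsf P\{d\in\mathcal A,\ u\cdot d<-1\}\ge h\quad\text{for every unit }u\ge0.\tag{7}$$
Put $s_i=\operatorname{sgn}d_i$, $I=\{i:s_i<0\}$, and $v=\sum_{i\in I}u_i^2\le1$. Since $\mathsf E(v1_{\mathcal A})\ge q$, the event $\mathcal A\cap\{v\ge q/2\}$ has probability at least $q/2$. By Chebyshev's inequality, the signs satisfy this event together with $u\cdot s\le2/\sqrt q$ with probability at least $q/4$. Fix such signs.

With $\eta_i=|d_i|-\sqrt{2/\pi}$, we have
$$u\cdot d=\sqrt{2/\pi}\,u\cdot s+\sum_{i\notin I}u_i\eta_i-\sum_{i\in I}u_i\eta_i.$$
The two sums are independent, and the first is at most $2$ with probability at least $3/4$. It remains to bound from below the probability that the second exceeds $b=3+2/\sqrt q$. Its variance is at least $q/6$.

If all $u_i$, $i\in I$, are below a sufficiently small $\delta=\delta(q)$, the Berry–Esseen inequality bounds this probability below by $\frac12F(-b\sqrt{6/q})$. Otherwise some $u_i\ge\delta$ with $i\in I$. Then $u_i\eta_i>b+2$ with probability at least $\mathsf P\{\eta_i>(b+2)/\delta\}>0$. Independently, the other terms add up to at least $-2$ with probability at least $3/4$. This proves (7).

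Consider the convex compact set
$$\mathcal Z=\{\mathsf E(d\,\varphi(d)):0\le\varphi\le1_{\mathcal A}\}.$$
By (7), $\min_{y\in\mathcal Z}u\cdot y=-\mathsf E((u\cdot d)_-1_{\mathcal A})\le-h$ for every unit $u\ge0$. Therefore $-hw\in\mathcal Z+\mathbb R^n_+$ for every unit $w\ge0$. Indeed, otherwise a separating unit vector $u$ would be nonnegative and would satisfy $-h\,u\cdot w<-h$, which is impossible.

So there is $\varphi_w$ with $\mathsf E(d\,\varphi_w(d))\le-hw$. Submitting the next proposal with probability $\varphi_w(d)$, and withholding it otherwise, is an $(h,K)$-move with an absolute $K$. Apply Lemma 1 with $x=0$ and with $M$ a sufficiently large constant multiple of $n+a\sqrt n$, rounded up to a power of two. The auxiliary randomization is harmless, since the existence of an agenda is a property of the proposals alone. ∎

*Proof of Theorem 1.* For any principle, (2) with $\lambda=1$ and the union bound give
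$$\mathsf P\{T_a\le T\}\le2^{T-n}\exp(-a\sqrt n+T/2).$$
This tends to zero for $T\le(n+a\sqrt n)/4$.

For the upper bound in (ii), apply Lemma 4 to $\mathcal A=\{V>g\}$. By the central limit theorem, $q=F(-z')/4$ is suitable for large $n$. This also covers (i) for $g\le2$.

For (i) with $g\ge3$, let $\mathcal A$ consist of the proposals that the group supports and that have $V>-g$. These two conditions are independent. For $i\in\mathcal G$, the group supports the proposal while $d_i<0$ with probability at least $1/16$, and $\mathsf P\{V>-g\}\ge1/2$. For $i\in\mathcal E$, the group supports it with probability at least $1/4$, and $\mathsf P\{d_i<0,V>-g\}\ge1/4$. So Lemma 4 applies with $q=1/32$. ∎

**Note 1.** Without manipulation, the size most profitable for the members of a group following principle B is about $1.4\sqrt n$ [9]; the same constant occurs in Gelman's model of voting power [16]. By Theorem 1(ii), a group of this size delays the organizer by at most a constant factor, whatever its principle.

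## 6. CASE OF PRINCIPLE B

A *defeat* is a proposal with $V>g$ and $Y\le0$; it has probability $p/2$. Let $\tau_a$ be the first time at which the sum of $|Y_j|$ over the defeats exceeds $a\sqrt g$. In particular, $\tau_0$ is the time of the first defeat. Before time $\tau_a$ the organizer cannot take more than $ag$ from the group as a whole, so $T_a\ge\tau_a$.

**Theorem 2.** *Under principle B, for $1\le g<n/2$ and all $a\ge0$,*
$$T_a=\Theta_P\Bigl(\frac{n+a\sqrt n}{\sqrt p}+\frac{1+a\sqrt g}p\Bigr).$$

**Theorem 3.** *Under principle B, let $n\to\infty$, $g<n/2$, and $0\le a\le\sqrt n$. If $n^2p\to0$, then $\mathsf P\{T_a=\tau_a\}\to1$. In particular, $pT_0/2$ then converges in law to the standard exponential distribution. If $n^2p\to\infty$, then $T_0/\tau_0\to\infty$ in probability.*

### 6.1. The Lower Bound

We treat B$_t$ for all $t\ge0$, since this will be used in Section 7. Put $\omega_j=Y_j$ if $Y_j>t$, and $\omega_j=1$ otherwise. Put also
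$$H=\sum_{j\le T}\bigl(1+(Y_j)_-\bigr)1_{\{V_j>g\}}.$$
Then $\mathsf EH\le2pT$, so $H\le b:=2pT/\varepsilon$ with probability at least $1-\varepsilon$.

Let $S\subset\{1,\dots,T\}$ be an $a$-agenda. Then $\sum_SY_j<0$, and every $j\in S$ with $Y_j\le t$ has $V_j>g$. Hence $\sum_S\omega_j\le H$.

The family of sets $S$ with $\sum_S\omega_j\le b$ is determined by the $Y_j$, and so is independent of the egoists' increments. Apply (2) to the egoists and bound the indicator of this family by $\exp(\theta b-\theta\sum_S\omega_j)$. Summing over all $S$, we obtain, for any $\lambda,\theta\ge0$,
$$\mathsf P\{T_a\le T\}\le\varepsilon+\exp\Bigl(-n_e\ln2-\lambda a\sqrt{n_e}+\frac{2\theta pT}\varepsilon+Te^{\lambda^2/2}\,\mathsf Ee^{-\theta\omega_1}\Bigr).\tag{8}$$

For $t=0$, take $\lambda=1$ and $\theta=p^{-1/2}$. Then
$$\mathsf Ee^{-\theta\omega_1}\le\frac1{\theta\sqrt{2\pi}}+\frac{e^{-\theta}}2\le\sqrt p.$$
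The exponent in (8) is therefore at most $-n_e\ln2-a\sqrt{n_e}+(2/\varepsilon+2)T\sqrt p$. Since $n_e>n/2$, this proves $T_a=\Omega_P((n+a\sqrt n)/\sqrt p)$.

Next, $\mathsf P\{\tau_a\le T\}\le pT/\max(1,a\sqrt g)$. This follows from Markov's inequality, applied to the number of defeats if $a\sqrt g\le1$ and to the sum of their $|Y_j|$ otherwise. So $T_a=\Omega_P((1+a\sqrt g)/p)$, and the lower bound of Theorem 2 is proved.

### 6.2. From Defeats to an Agenda

Write $d_{\mathcal G}=Yg^{-1/2}\mathbf 1+\gamma$. The vector $\gamma$ is standard normal in the $(g-1)$-dimensional space of vectors with zero sum, and $Y,\gamma,d_{\mathcal E}$ are independent.

Let $\mathcal F$ be generated by all the $Y_j$ and the indicators of the defeats. Given $\mathcal F$, all the vectors $\gamma^j$ and $d^j_{\mathcal E}$ are independent, and the $\gamma^j$ are standard normal. The vector $d^j_{\mathcal E}$ is standard normal if $Y_j>0$, and is conditioned on $V>g$ if $j$ is a defeat.

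**Lemma 5.** *For every $\varepsilon>0$ there is an integer $C_1\ge1$ such that the following holds for large $n$. Put*
$$(N,D_0)=\begin{cases}(2C_1n,\ n/\sqrt L)&\text{for a medium group},\\(n^4,\ n^2)&\text{for a large group}.\end{cases}$$
*Let $0\le a\le\sqrt n$ and $\delta\ge1/n$. Suppose that we select, in an $\mathcal F$-measurable way, at most $D_0$ defeats with $\sum|Y_j|\ge a\sqrt g+2\delta$, and $N$ "cheap" proposals with $0<Y_j\le\delta/N$. Then, with conditional probability at least $1-\varepsilon$, the selected proposals contain an $a$-agenda.*

*Proof.* We look for a set $S$ consisting of all the selected defeats and some acceptable cheap proposals, such that
$$\Bigl\|\sum_{j\in S}\gamma^j\Bigr\|\le n^{-6},\qquad\sum_{j\in S}d^j_{\mathcal E}<-a\mathbf 1.\tag{9}$$
This suffices. Indeed, $\sum_SY_j\le-a\sqrt g-\delta$, so each group member receives at most $-a-\delta/\sqrt g+n^{-6}<-a$.

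*Large group.* By (1), all cheap proposals are acceptable with probability at least $1-n^4\exp(-n^{1/5}/2)$. Let $y$ be the sum of the $(n-1)$-dimensional vectors $(\gamma^j,d^j_{\mathcal E})$ over the selected defeats, plus $(0,(a+1)\mathbf 1)$. By (4), $\mathsf E\|y\|^2=O(n^5)$, so $\|y\|\le n^3$ with probability $1-o(1)$. Lemma 3 with $\ell=n^2$, applied to the vectors $(\gamma^j,d^j_{\mathcal E})$ of the cheap proposals, gives (9).

*Medium group.* Let $x$ be the sum of $d^j_{\mathcal E}$ over the selected defeats. By (4), $\mathsf E\|x\|^2\le4n^2$, so $\|x\|\le4n/\sqrt\varepsilon$ with probability at least $1-\varepsilon/4$.

Apply Lemma 1 from $x$ with error probability $\varepsilon/4$. As a move, take the next cheap proposal satisfying (6) with $h=h_0$. We can choose $M=O(n)$ so that the lemma brings all egoists to a level at most $-2\sqrt n$. Each move requires on average at most $2/F(-h_0)$ proposals. So, if $C_1$ is large, the first half of the cheap proposals suffices with probability at least $1-\varepsilon/4$.

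The choices made so far do not depend on the $\gamma^j$. The sum $y$ of the $\gamma^j$ over the defeats and the moves thus has $\mathsf E\|y\|^2\le(D_0+2M)g=O(n^{8/5})$. Hence $\|y\|\le n^{9/10}$ with probability $1-o(1)$.

With probability $1-o(1)$, the second half of the cheap proposals contains at least $N'=\lceil n^{9/10}\ln n\rceil$ acceptable ones. Apply Lemma 3 with $\ell=n^{3/5}$ to $y$ and the vectors $\gamma^j$ of the first $N'$ of them. This gives the first inequality in (9).

The subset just chosen depends only on $y$ and these $\gamma^j$. Its vectors $d^j_{\mathcal E}$ are therefore still independent copies of $d_{\mathcal E}$ conditioned on $V>-g$, an event of probability at least $1/2$. Their coordinates are subgaussian with an absolute constant. By (3) and symmetry among the egoists, each coordinate has mean $O(n^{-1/2})$. With probability $1-o(1)$, this last subset changes the capital of every egoist by
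$$O\bigl(N'/\sqrt n+\sqrt{N'\ln n}\bigr)=o(\sqrt n).$$
The second inequality in (9) follows. ∎

### 6.3. The Upper Bound

For a small group, the upper bound of Theorem 2 follows from Theorem 1(ii). Let the group be medium or large, and first let $a\le\sqrt n$. Put
$$\delta=1+n\sqrt p,\qquad D=\lceil a\sqrt g+2\delta\rceil,\qquad T=\Bigl\lceil A\Bigl(\frac n{\sqrt p}+\frac{1+a\sqrt g}p\Bigr)\Bigr\rceil,$$
where $A$ is a large constant.

We have $D\le D_0$ for large $n$. For a medium group, this is because $2n\sqrt p\le D_0/2$ by the choice of $z$, while $a\sqrt g\le n^{4/5}$ and $D_0\ge cn^{9/10}$. For a large group, $D=O(n)$.

Among the first $T$ proposals, the number of defeats with $Y_j<-1$ is binomial with mean $F(-1)pT\ge F(-1)AD/3$. Since $\delta/N\le1$, the number of proposals with $0<Y_j\le\delta/N$ is binomial with mean at least $f(1)T\delta/N$. For a medium group $T\delta\ge An^2$, so this mean is at least $f(1)AN/(4C_1^2)$. For a large group $T\delta\ge\exp(n^{1/5}/2)$, so the ratio of the mean to $N$ tends to infinity.

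By Chebyshev's inequality, if $A$ is large, there are $D$ such defeats and $N$ cheap proposals with probability at least $1-\varepsilon$. Lemma 5 then gives $\mathsf P\{T_a\le T\}\ge1-2\varepsilon$.

Now let $a>\sqrt n$. Divide time into blocks of length $O(n/\sqrt p+\sqrt{ng}/p)$, each containing a $\sqrt n$-agenda with probability at least $1/2$. The blocks are independent, and the union of agendas from $\lceil a/\sqrt n\rceil$ of them is an $a$-agenda. Hence $\mathsf ET_a=O(a\sqrt n/\sqrt p+a\sqrt g/p)$. Theorem 2 is proved. ∎

### 6.4. The Exact Moment

*Proof of Theorem 3.* Let $n^2p\to0$. By (1), the group is medium or large for large $n$. Fix $\varepsilon>0$, and take $N,D_0$ from Lemma 5.

The values $|Y_j|$ at successive defeats are independent, with density $2f$ on $[0,\infty)$. Each exceeds $1$ with probability greater than $1/4$. So the expected number of their partial sums in any interval of length one is at most $4$.

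It follows that the expected number of defeats up to time $\tau_a$ is $O(1+a\sqrt g)=o(D_0)$. Further, classify the last partial sum not exceeding $a\sqrt g$ by its distance from $a\sqrt g$. The next sum exceeds $a\sqrt g$ by less than $2\delta$ with probability at most
$$\sum_{i\ge0}4\cdot2\delta\cdot2f(i)\le C\delta.$$
Fix $\delta\in(0,1)$ with $C\delta\le\varepsilon$.

A proposal is cheap with probability $\kappa\ge f(1)\delta/N$ and is a defeat with probability $p/2$. So $N$ cheap proposals precede the first defeat with probability
$$\Bigl(\frac\kappa{\kappa+p/2}\Bigr)^N\ge1-\frac{N^2p}{2f(1)\delta}.$$
This tends to one: for a medium group because $n^2p\to0$, and for a large group by (1).

Apply Lemma 5 to these cheap proposals and all the defeats up to time $\tau_a$. It gives $\mathsf P\{T_a\le\tau_a\}\ge1-2\varepsilon-o(1)$, and the reverse inequality $T_a\ge\tau_a$ always holds.

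Finally, $\tau_0$ is geometric with parameter $p/2$. This gives the exponential limit. If $n^2p\to\infty$, it gives the last assertion, since $T_0=\Omega_P(n/\sqrt p)$ by Theorem 2. ∎

## 7. CASE OF AN ARBITRARY PRINCIPLE

We now allow any principle that supports at least a fixed fraction $r$ of the proposals. It need not be monotone or treat the members equally. Principles A, B, and B$_t$ with a fixed $t$ are all of this kind.

**Theorem 4.** *Let $1\le g<n/2$, $a\ge0$, and*
$$R=\frac1p\Bigl(\frac nL+a\sqrt{\frac nL}\Bigr).$$

*(i) For every fixed $t>0$, principle B$_t$ gives $T_a=\Omega_P(R)$.*

*(ii) For every fixed $r>0$, every principle with $\mathsf P\{d_{\mathcal G}\in\Gamma\}\ge r$ gives*
$$T_a=O_P\Bigl(R+\frac{g\ln^2n+a\sqrt g}p\Bigr).$$

*For $g\le n^{3/5}$ the bound in (ii) is $O_P(R)$, and so B$_t$ gives $T_a=\Theta_P(R)$.*

*Proof.* The last assertion follows from (i) and (ii), because $n/L\ge cn^{4/5}$ for $g\le n^{3/5}$.

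(i) In (8), take $\lambda=\sqrt L$ and $\theta=2L/\min(t,1)$. Since $\omega_1\ge\min(t,1)$, we have $e^{\lambda^2/2}\mathsf Ee^{-\theta\omega_1}\le e^{-3L/2}\le p$. The exponent in (8) is at most
$$-n_e\ln2-a\sqrt{n_eL}+C(\varepsilon,t)\,pTL.$$
It tends to $-\infty$ when $T$ is a sufficiently small constant multiple of $R=(n+a\sqrt{nL})/(pL)$.

(ii) We have $R\ge n+a\sqrt n$, so Theorem 1(ii) covers small groups. Let the group be medium or large. Then $h_g\ge c\sqrt L$ by (1). Fix $\varepsilon>0$, take $C_0=C_0(\varepsilon)$ from Lemma 1, and put
$$m=n/L+a\sqrt{n/L}+g\ln^2n+a\sqrt g.$$
Let $M_1$ be the least power of two not below $m$. Let $M_2=\Lambda M_1$, where $\Lambda$ is a constant power of two chosen below. The organizer works in two phases. The first overcompensates the group for the effect of the second, and the second ruins the egoists.

*First phase.* Put
$$v=\mathsf E(d_{\mathcal G}\mid d_{\mathcal G}\in\Gamma),\qquad x=(2M_2-1)v+\bigl(a+\sqrt{M_2}\ln n\bigr)\mathbf 1\in\mathbb R^g.$$
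By (3) and the definition of $m$, we have $\|x\|\le C_2M_1$, where $C_2$ depends only on $r$ and $\Lambda$. Let $h_1=\max(h_0,2C_0C_2)$.

As a move for $w$, take $d_{\mathcal G}$ from the next proposal with $V>g$ and $w\cdot d_{\mathcal G}<-h_1$. Such a proposal is acceptable under any principle. It gives an $(h_1,K_0)$-move by Lemma 2. Since $g=o(M_1)$, condition (5) holds with $M=M_1$ for large $n$. Thus, with probability at least $1-\varepsilon$, the $2M_1-1$ moves give the group a vector of increments smaller than $-x$.

Let $x'$ be the vector that these proposals give to the egoists. Its summands are independent copies of $d_{\mathcal E}$ conditioned on $V>g$. By (4), with probability at least $1-\varepsilon$,
$$\|x'\|^2\le(8LM_1^2+2nM_1)/\varepsilon.$$

*Second phase.* As a move for $w$, take $d_{\mathcal E}$ from the next proposal that satisfies $d_{\mathcal G}\in\Gamma$ and (6) with $h=h_g$. Such a proposal is acceptable. Start from $x'+a\mathbf 1$. Using $h_g\ge c\sqrt L$, $\sqrt n\le g\le m$, and the bound on $x'$, we get
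$$\frac{\|x'+a\mathbf 1\|}{h_g}+\frac{n_eK_0^2}{h_g^2}+\sqrt{n_e}\le C_3M_1.$$
Here $C_3$ depends only on $\varepsilon$; in particular, it does not depend on $\Lambda$ or $h_1$. Choose $\Lambda\ge C_0C_3$. By Lemma 1, after $2M_2-1$ moves every egoist has lost more than $a$ in total, with probability at least $1-\varepsilon$.

The group's parts of the proposals used in the second phase are independent copies of $d_{\mathcal G}$ conditioned on $\Gamma$. Their coordinates are subgaussian with a constant depending on $r$. With probability $1-o(1)$, their sum is at most $(2M_2-1)v+\sqrt{M_2}\ln n\,\mathbf 1$. By the definition of $x$, every group member then also loses more than $a$ in total.

*Duration.* A proposal is suitable with probability $pF(-h_1)$ in the first phase. In the second phase, it is suitable with probability at least $rF(-h_g)/2\ge re^{-h_g^2}\ge rp$. The expected total time is therefore $O(m/p)$, and Markov's inequality completes the proof. ∎

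**Note 2.** The organizers constructed for Theorems 1 and 4(ii) decide on each proposal when it arrives. The lower bounds hold even against an organizer who sees all $T$ proposals in advance.

**Note 3.** Without manipulation, the expected increment of a group member per step under B$_t$ is $\mathsf P\{-g<V\le g\}f(t)/\sqrt g$. Passing from B to B$_t$ multiplies it by $e^{-t^2/2}$, which is arbitrarily close to one for a small fixed $t$.

## 8. SUMMARY

The following conclusions concern the neutral normal environment, simple majority, and one group voting as a bloc.

1. Under principle A, the organizer needs a number of proposals of order $n+a\sqrt n$ to take more than $a$ from everyone, whatever the size of the group. The same holds under every principle if $g=O(\sqrt n)$.

2. Under principle B with $g<n/2$, the order is $(n+a\sqrt n)/\sqrt p+(1+a\sqrt g)/p$.

3. If, in addition, $n^2p\to0$ and $a\le\sqrt n$, then with probability tending to one he can ruin all participants at the very step at which he can first exhaust the common capital of the group.

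4. For $g\le n^{3/5}$, the best order among principles supporting a fixed positive fraction of the proposals is $(n/L+a\sqrt{n/L})/p$. Any fixed positive claim threshold attains it. At $a=0$, this exceeds the order for principle B by a factor of order $\min(p^{-1/2},n)/L$.

## 9. CONCLUSIONS

The observation in [1] that principle B hinders manipulation extends to minority groups when the organizer can only select among random proposals. We have found the order of this protection for every minority size, and, for $g\le n^{3/5}$, the best order attainable by a principle that supports a fixed positive fraction of the proposals.

Several questions remain. The constant factors are not determined, except in Theorem 3. For $g>n^{3/5}$, the two bounds of Theorem 4 differ by a factor of up to $O(n\ln^2n)$. The agendas of Lemma 5 are shown to exist, but we give no efficient way of finding them. Other decision thresholds and non-neutral environments have not been considered.
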